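# On realizable subspaces in the Lasserre hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a subspace $V$ of $\mathbb R^n$ *realizable at level $k$* if sum-of-squares proofs of degree $2k$ cannot refute the system
$$x\in\{\pm1\}^n,\qquad x\perp V.$$
For $k=1$ this says that some correlation matrix has $V$ in its kernel. We prove that $V$ is realizable at level $k$ as soon as all diagonal entries of its orthogonal projector are at most $c/k$. Here $c>0$ is an absolute constant, independent of $n$ and of $\dim V$, and the order $1/k$ is best possible. More generally, a fractional point of a 0/1 linear program, with any number of constraints, survives $k$ levels of the Lasserre hierarchy under an explicit covariance condition.

A second theorem reaches much higher levels for subspaces that have a restricted isometry property and satisfy a third-moment condition. It implies that, with high probability, refuting $m\le cn^{2/3}$ homogeneous Gaussian equations in $n$ Boolean variables requires degree $\Theta(n)$.

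## 1 Introduction

Let $U_j$ denote the space of multilinear polynomials of degree at most $j$, viewed as functions on $\{\pm1\}^n$. A *pseudo-expectation of level $k$* is a linear functional $\tilde E$ on $U_{2k}$ such that
$$\tilde E[1]=1,\qquad \tilde E[f^2]\ge0\quad\text{for all } f\in U_k .$$
The matrices $\tilde E[xx^t]$ form the $k$-th Lasserre relaxation of the cut polytope [12, 13]. The first of these relaxations is the elliptope. We say that $V$ is *realizable at level $k$* if some such $\tilde E$ satisfies
$$\tilde E[(b^tx)\,g]=0\qquad\text{for all } b\in V,\ g\in U_{2k-1}. \tag{1}$$

Laurent and Poljak [14] described the faces of the elliptope through the subspaces realizable at level 1, and asked which subspaces these are. The same question at level $k$ asks which systems of linear equations in Boolean variables are beyond the reach of that level.

Let $P$ be the orthogonal projector onto $V$. The *coherence* of $V$ is $\mu(V):=\max_iP_{ii}$. Saunderson, Chandrasekaran, Parrilo and Willsky [21] proved that $\mu(V)<1/2$ implies realizability at level 1. Grigoriev [6] and Laurent [13] proved that the line spanned by the all ones vector, whose coherence is $1/n$, is realizable up to level $\lfloor n/2\rfloor$. Up to a constant factor, both results are cases of one statement:

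**(A)** *If $\mu(V)\le c/k$, then $V$ is realizable at level $k$.*

No symmetry, randomness or bound on $\dim V$ is assumed. The statement extends to arbitrary right-hand sides and to inequalities. For a matrix $A$ with columns $a_i$, a point $p\in(0,1)^n$ survives $k$ levels for the program $Az=Ap$, $z\in\{0,1\}^n$, provided that
$$\sum_j p_j(1-p_j)\,a_ja_j^t\ \succeq\ Ck\,a_ia_i^t\qquad\text{for all } i. \tag{2}$$
Here $C$ is an absolute constant. The left-hand side is the covariance of $Az$ when $p$ is rounded coordinatewise at random.

Since $\mu(V)\ge m/n$ for $m=\dim V$, statement (A) stops at a level of order $n/m$. Our second result passes this barrier. Write $P_{SS}$ for the principal submatrix of $P$ indexed by $S$.

**(B)** *Let $m\le k$. If $\|P_{SS}\|\le\delta$ whenever $|S|\le k/\delta$, and if $m\,\mu(V)^2+\sum_{i,j}|P_{ij}|^3\le\delta$, then $V$ is realizable at level $k$.*

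Here $\delta>0$ is an absolute constant. A random subspace of dimension at most $cn^{2/3}$ satisfies these hypotheses with $k$ proportional to $n$.

Both conditions are sufficient, not necessary. We do not obtain a linear level for random subspaces of dimension much larger than $n^{2/3}$, and we have not optimized the constants.

**Contents of the paper.**

Section 2 proves (A) in the form (2). The pseudo-expectation is defined through its cumulants, which we expand in diagrams. Section 3 proves (B), by reducing positive semidefiniteness to the positivity of scalar oscillatory integrals. Section 4 gives applications to 0/1 programs and to the max-cut problem.

**Some related topics.**

The lines realizable at level 1 were determined in [3]; see also [14, 21]. The Grigoriev–Laurent bound has been reproved and refined several times [9, 11, 16], always for equal weights.

Kunisky [8] extends incoherent correlation matrices to higher degree, typically up to order $\log n/\log\log n$. His theorem needs a lower bound on the least eigenvalue, so it does not produce kernels. Ghosh, Jeronimo, Jones, Potechin and Rajendran [5] show that random subspaces are realizable at level $n^{\gamma}$ for some small $\gamma>0$. Their result covers far larger dimensions than (B), but gives a far smaller level.

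Several of our tools come from elsewhere. Harmonic polynomials appear in this setting in [4, 8, 9], and sums over graphs in [8]. Lemma 2.2 is a weighted variant of the graph-sum estimate of Mingo and Speicher [18]. Lemma 3.1 follows Hörmander's $L^2$ method [7]. Condition (2) and the integral of Section 3 are suggested by local limit theorems for integer points [1, 10]. Those theorems need arithmetic hypotheses, which play no role here.

**Notation.**

It is convenient to allow biased variables. Given $p\in(0,1)^n$ and $z\in\{0,1\}^n$, set
$$\sigma_i:=\sqrt{p_i(1-p_i)},\qquad x_i:=\frac{z_i-p_i}{\sigma_i},\qquad \gamma_i:=\frac{1-2p_i}{\sigma_i}.$$
Then $x_i^2=1+\gamma_ix_i$ and $|\gamma_i|\le\sigma_i^{-1}$. For $p_i=1/2$ we recover $x_i=\pm1$. The spaces $U_j$, pseudo-expectations and condition (1) are defined as before.

We make the monomials $x^S=\prod_{i\in S}x_i$ an orthonormal basis and write $\|f\|$ for the resulting norm. For vectors, $|u|$ is the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis. We set $Q:=I-P$ and $\partial_b:=\sum_ib_i\partial_i$. The span of the products $(b^tx)g$ in (1) is denoted by $\mathcal I$. A multilinear polynomial $h$ is *harmonic* if $\partial_bh=0$ for all $b\in V$.

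## 2 Subspaces of small coherence

The aim of this section is Theorem 2.6. Throughout the section we assume that
$$|Pe_i|\le\varepsilon\sigma_i\qquad\text{for all } i, \tag{3}$$
where $\varepsilon$ will be a small multiple of $k^{-1/2}$. We begin with a reduction that is also used in Section 3 and does not depend on (3).

**LEMMA 2.1** *Let $L$ be a linear functional on $U_{2k}$ that vanishes on $\mathcal I$. If $L(h^2)\ge0$ for all harmonic $h\in U_k$, then $L(f^2)\ge0$ for all $f\in U_k$.*

PROOF. If $g$ is homogeneous of degree $j-1$, the part of degree $j$ of $(b^tx)g$ is $\partial_b^*g$. A homogeneous polynomial orthogonal to all such $\partial_b^*g$ is harmonic. By induction on the degree, every $f\in U_k$ is therefore a harmonic $h\in U_k$ plus a sum of terms $(b^tx)g$ with $b\in V$ and $g\in U_{k-1}$. Then $f^2-h^2=(f-h)(f+h)\in\mathcal I$. ∎

**Diagrams.**

A *diagram* is a finite connected directed multigraph without directed cycles, with the following additional data.

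- Each node $v$ has $d^-(v)\le2$ incoming edges, and a weight function with $|w_v(i)|\le\sigma_i^{-d^-(v)}$ for $i=1,\dots,n$.
- Each node has exactly two *outputs*. An output is either an outgoing edge or a dangling half-edge, called a *leg*.
- Each output is labelled by a matrix. At an *ordinary* node the two labels are $(P,P)$ or $(P,Q)$. At a *terminal* node both outputs are legs, labelled $I$.

Attach a vector $u_l$ to each leg $l$. The *value* of the diagram is the multilinear form
$$\sum_{(i_v)}\ \prod_vw_v(i_v)\prod_{\text{edges }v\to v'}M_{i_vi_{v'}}\prod_{\text{legs }l\text{ at }v}(Mu_l)_{i_v},$$
where $M$ stands for the label of the edge or leg in question. By connectivity, a diagram with $e$ edges and $j$ legs satisfies $2\le j\le e+2$.

If the legs are divided into two nonempty classes, the value becomes a bilinear form on a pair of tensor powers of $\mathbb R^n$. We refer to its operator norm as the norm of the diagram.

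**LEMMA 2.2** *Suppose that each terminal node has one leg in each class. Then a diagram with $e$ edges has norm at most $(2\varepsilon)^e$.*

PROOF. Since $Q$ is a contraction, we may replace $Q$ by $I$ on the legs. On the edges we expand $Q=I-P$, which gives at most $2^e$ terms. In each term the edges labelled $I$ form a forest, because the graph is acyclic and at most one of them leaves any node. Contract these edges and multiply the weights. We obtain a connected undirected multigraph, possibly with loops, with the following properties. The degree $d(v)$ counts legs.

(a) All edges are labelled $P$. Each vertex has at most one leg labelled $I$ in each class, and its other legs are labelled $P$.

(b) $|w_v(i)|\le\sigma_i^{2-d(v)}$.

(c) Every nonempty set of vertices without legs is joined to the other vertices by at least two edges.

Property (b) holds because $d(v)-2$ equals $d^-(v)$ before contraction and is additive under contraction. In particular $\sum_v(d(v)-2)=e$. For (c), take a set $W$ of nodes of the diagram. It has $2|W|$ outputs, and at most $2|W|-2$ of them end in $W$, since some node of $W$ receives no edge from $W$.

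We show, by induction on the number of edges, that every connected graph with (a)–(c) and two nonempty classes of legs has norm at most $\varepsilon^{\sum_v(d(v)-2)}$.

A loop at $v$ contributes $P_{ii}\le(\varepsilon\sigma_i)^2$, where $i=i_v$. Delete it, absorb $P_{ii}/\varepsilon^2$ into $w_v$, and apply induction.

Suppose next that deleting some vertex $v$ leaves a component $\Gamma'$ without legs. By (c), it is joined to $v$ by $t\ge2$ edges, which we regard as legs of $\Gamma'$. By induction and (3), its value for $i_v=i$ is at most
$$\varepsilon^{\sum_{v'\in\Gamma'}(d(v')-2)}(\varepsilon\sigma_i)^t$$
in absolute value. Delete $\Gamma'$ and absorb its value, divided by the power of $\varepsilon$, into $w_v$. Properties (a)–(c) persist, and induction applies.

In the remaining case, join the legs of the two classes to two new vertices $\alpha$ and $\omega$ respectively, and add the edge $\alpha\omega$. The resulting graph is 2-connected. By the $st$-numbering theorem [17], its vertices can be ordered from $\alpha$ to $\omega$ so that every other vertex has an earlier and a later neighbour. Write $P=PP$ on each edge. The bilinear form is then a composition of one operator for each vertex, tensored with identities. The operator at $v$ maps its earlier half-edges to its later ones.

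On each side of $v$, single out one half-edge, choosing the leg labelled $I$ if there is one. Up to contractions on both sides, the operator at $v$ is
$$\sum_iw_v(i)\,\big(e_i\otimes(Pe_i)^{\otimes r}\big)\big(e_i\otimes(Pe_i)^{\otimes q}\big)^t,\qquad r+q=d(v)-2 .$$
The vectors on each side are mutually orthogonal. So the norm is $\max_i|w_v(i)|\,|Pe_i|^{d(v)-2}\le\varepsilon^{d(v)-2}$. ∎

**Cumulants.**

Let $t$ be a formal parameter. On power series in $t$ and $u=(u_1,\dots,u_n)$, consider the commuting operators
$$Y_i:=\partial_i+u_i(1+t\gamma_i\partial_i-t^2\partial_i^2),\qquad Y_b:=\sum_ib_iY_i .$$
For a series $K$ we have $e^{-K}Y_ie^K=\partial_iK+u_iF_i$, where
$$F_i:=1+t\gamma_i\,\partial_iK-t^2\,\partial_i^2K-t^2(\partial_iK)^2 .$$
We define $K=\sum_{e\ge0}t^eK_e(u)$ by the equation
$$(Pu)^t\nabla K=-\sum_i(Pu)_i\,u_i\,F_i . \tag{4}$$

This equation can be solved recursively, with $K_e$ a finite linear combination of diagrams having $e$ edges, only ordinary nodes, and the vector $u$ on every leg. Indeed, write $u_i=(Pu)_i+(Qu)_i$. The right-hand side of (4) creates a new ordinary node with index $i$, and each derivative $\partial_i$ turns a leg into an edge entering this node. The operator $(Pu)^t\nabla$ multiplies a diagram by its number of legs labelled $P$. This number is positive, so we divide by it.

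In particular $K_0=-\frac12u^tPu$, and $K$ has no terms of degree less than 2 in $u$.

**LEMMA 2.3** *We have $Y_be^K=0$ for all $b\in V$.*

PROOF. Define the $V$-valued series $G$ by $b^tG=e^{-K}Y_be^K$ for $b\in V$. Equation (4) says that $u^tG=0$. Since the $Y_b$ commute,
$$Y_b(e^K\,c^tG)=Y_c(e^K\,b^tG)\qquad\text{for } b,c\in V .$$
Suppose that $G\ne0$. Take its lowest nonzero coefficient in $t$, and let $G^\circ$ be the lowest homogeneous part of this coefficient in $u$. Comparing lowest terms gives $\partial_b(c^tG^\circ)=\partial_c(b^tG^\circ)$. Differentiating $u^tG^\circ=0$ in a direction $c\in V$ now gives
$$\big(1+(Pu)^t\nabla\big)(c^tG^\circ)=0 .$$
The eigenvalues of $(Pu)^t\nabla$ on polynomials are nonnegative. Hence $G^\circ=0$, a contradiction. ∎

Set $\tau:=(32k)^{-1/2}$. Let $c_\Gamma$ be the coefficient of a diagram $\Gamma$ in the recursion, where like terms are not combined, and let $e(\Gamma)$ be its number of edges.

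**LEMMA 2.4** *For $2\le j\le2k$,*
$$\sum_{\Gamma\text{ with }j\text{ legs}}|c_\Gamma|\,\tau^{e(\Gamma)}\le128^j\,\tau^{j-2}.$$

PROOF. To a term with coefficient $c$, with $r$ legs labelled $P$ and $q$ legs labelled $Q$, assign the *mass* $|c|/\binom{r+q}{r}$. We use the same definition for the intermediate expressions in (4), which depend on the index $i$. The following rules are immediate.

- Applying $\partial_i$ to a term with $j$ legs multiplies the total mass by at most $2j$.
- Mass is submultiplicative, by Vandermonde's identity.
- Multiplying by $u_i=(Pu)_i+(Qu)_i$ at most doubles the total mass.
- Multiplying by $(Pu)_i$, and then dividing by the new number of legs labelled $P$, divides the mass by the new total number of legs.

Let $m_{e,j}$ be $j$ times the total mass of the terms of $K_e$ with $j$ legs. Then (4) gives
$$m_{e,j}\le2\cdot\mathbf 1_{e=0,\,j=2}+4m_{e-1,j-1}+8j\,m_{e-2,j}+8\sum_{\substack{e_1+e_2=e-2\\ j_1+j_2=j}}m_{e_1,j_1}m_{e_2,j_2}.$$
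Fix $e_0$ and put $M_j:=\sum_{e\le e_0}m_{e,j}\tau^{e-j+2}$. Since $8j\tau^2\le1/2$ for $j\le2k$, we obtain
$$M_j\le4\cdot\mathbf 1_{j=2}+8M_{j-1}+16\sum_{j_1+j_2=j}M_{j_1}M_{j_2}.$$
The sums $s_J:=\sum_{j\le J}64^{-j}M_j$ thus satisfy $s_J\le2^{-10}+s_{J-1}/8+16s_{J-1}^2$. By induction $s_J\le2^{-8}$ for $J\le2k$, so $M_j\le64^j$. Let $e_0\to\infty$ and use $\binom{j}{r}\le2^j$. ∎

From now on let $2\varepsilon=\lambda\tau$, where $\lambda:=2^{-51}$. By Lemmas 2.2 and 2.4, the coefficients of $K$ of degree at most $2k$ in $u$ converge absolutely at $t=1$. We put $t=1$, discard the terms of $K$ of higher degree, and set $Z:=e^K$. For $f\in U_{2k}$ define
$$\tilde E[f]:=\big(f(\partial)Z\big)(0).$$
Then $\tilde E[1]=1$ and $\tilde E[x_i]=0$.

For multilinear $f$, the multilinear form of $x_if$ is $x_if+(1+\gamma_ix_i-x_i^2)\partial_if$. Consequently
$$\tilde E[(b^tx)f]=\big(f(\partial)Y_bZ\big)(0)\qquad\text{for } f\in U_{2k-1}.$$
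The terms of $Y_bZ$ of degree at most $2k-1$ involve only the terms of $K$ that we kept. By Lemma 2.3, $\tilde E$ satisfies (1).

**The moment matrix.**

Let $\xi,\eta$ be two vectors of variables. Put $\mathcal D:=\sum_i\xi_i\eta_i(\gamma_i\partial_i-\partial_i^2)$, where the derivatives act on $u$, and set
$$\mathcal Z(\xi,\eta):=e^{\xi^t\eta}\,\big(e^{\mathcal D}Z\big)(\xi+\eta).$$
For $|S|,|T|\le k$, the coefficient of $\xi^S\eta^T$ in $\mathcal Z$ is $\tilde E[x^Sx^T]$. To see this, observe that in
$$\exp\big((\xi_i+\eta_i)\partial_i+\xi_i\eta_i(1+\gamma_i\partial_i-\partial_i^2)\big)$$
the coefficients of $\xi_i$, $\eta_i$ and $\xi_i\eta_i$ are $\partial_i$, $\partial_i$ and $1+\gamma_i\partial_i$.

**LEMMA 2.5** *Up to terms of total degree greater than $2k$,*
$$\log\mathcal Z=K(\xi)+K(\eta)+\xi^tQ\eta+\sum_{r,q\ge1}\langle\xi^{\otimes r},R_{rq}\,\eta^{\otimes q}\rangle,$$
*where $R_{qr}=R_{rq}^t$ and $\|R_{rq}\|\le8^{-(r+q)}k^{1-(r+q)/2}$.*

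PROOF. Expand $e^{\mathcal D}e^K$. A term is formed from $a$ diagrams of $K$, from $h_1$ terminal nodes with one input, and from $h_2$ terminal nodes with two inputs, and it carries the factor $1/(a!\,h_1!\,h_2!)$. The inputs are attached to distinct legs of the $a$ diagrams. Each terminal node has one leg carrying $\xi$ and one carrying $\eta$, and every other leg carries $\xi$ or $\eta$. By the exponential formula, the logarithm is the sum of the connected terms. For these, $1\le a\le h_2+1$.

Consider the connected terms of total degree $j\le2k$. The $a$ diagrams have $J=j-h_1$ legs in all. The number of attachments, divided by $a!\,h_1!\,h_2!$, is at most
$$\frac{2^J(h_1+2h_2)!}{a!\,h_1!\,h_2!}\le6^j\,\frac{h_2!}{a!}\le6^jj^{\,h_2+1-a}.$$
Fix $h_1$, $h_2$ and the numbers of legs of the $a$ diagrams. There are at most $4^j\cdot2^j$ such choices, and at most $2^j$ ways to distribute $\xi$ and $\eta$. By Lemma 2.4, the sum of $|c_\Gamma|\tau^{e(\Gamma)}$ over the corresponding connected diagrams is at most
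$$2^j\,6^j\,j^{\,h_2+1-a}\,128^j\,\tau^{J-2a+h_1+2h_2}=1536^j\,\tau^{j-2}\,(j\tau^2)^{h_2+1-a}.$$
Since $j\tau^2\le1$, the total over all choices is at most $2^{14j}\tau^{j-2}$.

The terms involving only $\xi$ or only $\eta$ add up to $K(\xi)+K(\eta)$. The mixed terms without edges give $-\xi^tP\eta$, which combines with $\xi^t\eta$. Every other diagram has $e\ge\max(1,j-2)\ge j/3$ edges. By Lemma 2.2, with $j=r+q$,
$$\|R_{rq}\|\le\lambda^{j/3}2^{14j}\tau^{j-2}\le8^{-j}k^{1-j/2}.$$
As $\mathcal Z$ is symmetric in $\xi$ and $\eta$, we may average $R_{rq}$ with $R_{qr}^t$. ∎

**THEOREM 2.6** *There is an absolute constant $C$ with the following property. Let $A$ be a real matrix with columns $a_1,\dots,a_n$, let $p\in(0,1)^n$, and let $k\ge1$. If (2) holds, then there is a pseudo-expectation of level $k$ on $\{0,1\}^n$ with $\tilde E[z]=p$ and $\tilde E[(Az-Ap)g]=0$ for all $g\in U_{2k-1}$.*

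*In particular, every subspace $V$ with $\mu(V)\le1/(4Ck)$ is realizable at level $k$.*

PROOF. Let $V$ be the row space of $A\,\mathrm{diag}(\sigma)$, so that $Az=Ap$ reads $x\perp V$. Condition (2) is equivalent to $P_{ii}\le\sigma_i^2/(Ck)$ for all $i$. For $C=128\lambda^{-2}$ this is (3) with our choice of $\varepsilon$. The last assertion is the case $p_i=1/2$. It remains to prove that the functional $\tilde E$ constructed above is nonnegative on squares.

Call a series in $\xi,\eta$ *positive* if it equals a finite sum $\sum_af_a(\xi)f_a(\eta)$, up to terms of degree greater than $k$ in $\xi$ or in $\eta$. Sums and products of positive series are positive. So is the exponential of a positive series without constant term.

Let $R(\xi,\eta)$ be the last sum in Lemma 2.5, and put $\rho_r:=8^{-r}k^{1-r}$. For tensors $y_r$ of order $r=1,\dots,k$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{r,q}\langle y_r,R_{rq}y_q\rangle\Big|\le k\Big(\sum_r8^{-r}k^{-r/2}|y_r|\Big)^2\le\sum_r\rho_r|y_r|^2 .$$
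Hence $R+\sum_r\rho_r(\xi^t\eta)^r$ is positive.

Next write $\exp(s-\sum_r\rho_rs^r)=\sum_jc_js^j$. Then $c_0=1$ and
$$jc_j=c_{j-1}-\sum_{r=1}^jr\rho_rc_{j-r}.$$
We claim that $c_j\ge c_{j-1}/(2k)>0$ for $1\le j\le k$. By induction $c_{j-r}\le(2k)^{r-1}c_{j-1}$. The subtracted sum is therefore at most $c_{j-1}\sum_rr\,8^{-r}2^{r-1}=\frac29c_{j-1}$, which proves the claim.

It follows that
$$e^{\xi^tP\eta}\mathcal Z= e^{K(\xi)}e^{K(\eta)}\cdot\exp\Big(R+\sum_r\rho_r(\xi^t\eta)^r\Big)\cdot\sum_jc_j(\xi^t\eta)^j$$
is positive, the equality being up to terms of total degree greater than $2k$.

Finally, let $h\in U_k$ be harmonic. The functional $G\mapsto(h(\partial_\xi)G)(0)$ vanishes on the multiples of $b^t\xi$ for $b\in V$. Therefore
$$\tilde E[h^2]=\big(h(\partial_\xi)h(\partial_\eta)\mathcal Z\big)(0,0)=\big(h(\partial_\xi)h(\partial_\eta)\,e^{\xi^tP\eta}\mathcal Z\big)(0,0)\ge0 .$$
Lemma 2.1 completes the proof. ∎

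**REMARK 2.7** The dependence on $k$ is optimal. For $n=2k-1$, the line spanned by the all ones vector has coherence $1/(2k-1)$. It is not realizable at level $k$, since $1/\sum_ix_i$ belongs to $U_{2k-1}$. The same order is optimal for biased points. If $j<r<j+1$ and $n$ is large, the equation $\sum_iz_i=r$ has a refutation of degree $2j+4$ [16], while the variance in (2) at $p_i=r/n$ is $r(1-r/n)$. ∎

## 3 Subspaces with a restricted isometry property

In this section $x\in\{\pm1\}^n$, $m:=\dim V$ and $\mu:=\mu(V)$. The imaginary unit is written $\mathrm i$. We assume throughout that $1\le m\le k$ and that
$$\|P_{SS}\|\le\delta\quad\text{whenever } |S|\le k/\delta, \tag{5}$$
$$m\mu^2+\sum_{j,l}|P_{jl}|^3\le\delta, \tag{6}$$
where $\delta$ is a sufficiently small absolute constant. Condition (5) says that $\sum_{j\in S}\theta_j^2\le\delta|\theta|^2$ for all $\theta\in V$ and all such $S$.

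We first construct a functional that almost vanishes on $\mathcal I$. We then show that it is positive on squares of harmonic polynomials, with a margin large enough to absorb the correction.

**Division.**

Let $b_1,\dots,b_m$ be an orthonormal basis of $V$, and put $\ell_\alpha:=b_\alpha^tx$.

**LEMMA 3.1** *Every $F\in\mathcal I$ can be written as $\sum_\alpha\ell_\alpha q_\alpha$ with $q_\alpha\in U_{2k-1}$ and $(\sum_\alpha\|q_\alpha\|^2)^{1/2}\le4^k\|F\|$.*

PROOF. Put $d_\alpha:=\partial_{b_\alpha}$. Multiplication by $\ell_\alpha$ is the operator $d_\alpha+d_\alpha^*$. The commutator $C_{\alpha\beta}:=[d_\alpha,d_\beta^*]$ multiplies $x^S$ by
$$\mathbf 1_{\alpha=\beta}-2\sum_{j\in S}b_{\alpha j}b_{\beta j}.$$
By (5), the block operator $(C_{\alpha\beta})$ is at least $\frac12I$ on $(U_{2k-1})^m$.

Let $\Lambda$ multiply the part of degree $r$ by $2^r$, and set
$$D_\alpha:=\tfrac12\Lambda\ell_\alpha\Lambda^{-1}=d_\alpha^*+\tfrac14d_\alpha .$$
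These operators commute, and $[D_\alpha^*,D_\beta]=\frac{15}{16}C_{\alpha\beta}$.

Choose $g\in(U_{2k-1})^m$ of least norm with $\sum_\alpha D_\alpha g_\alpha=\frac12\Lambda F$. For $\varphi\in U_{2k-2}$, we may add $D_\beta\varphi$ to $g_\alpha$ and subtract $D_\alpha\varphi$ from $g_\beta$. By minimality, $D_\beta^*g_\alpha$ and $D_\alpha^*g_\beta$ thus agree in degrees at most $2k-2$. Now
$$\Big\|\sum_\alpha D_\alpha g_\alpha\Big\|^2=\tfrac{15}{16}\sum_{\alpha,\beta}\langle g_\alpha,C_{\alpha\beta}g_\beta\rangle+\sum_{\alpha,\beta}\langle D_\beta^*g_\alpha,D_\alpha^*g_\beta\rangle .$$
The degrees at most $2k-2$ contribute a sum of squares to the last sum. Let $g'$ be the part of $g$ of degrees $2k-2$ and $2k-1$. The higher degrees contribute $\frac1{16}$ times
$$\sum_{\alpha,\beta}\langle d_\beta^*g'_\alpha,d_\alpha^*g'_\beta\rangle=\sum_{\alpha,\beta}\langle g'_\alpha,C_{\alpha\beta}g'_\beta\rangle+\Big\|\sum_\alpha d_\alpha g'_\alpha\Big\|^2\ge0 .$$
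Hence $\|g\|\le\|\Lambda F\|\le4^k\|F\|$. Take $q_\alpha:=\Lambda^{-1}g_\alpha$. ∎

**A truncated Fourier integral.**

Let $B:=\{\theta\in V:|\theta|^2\le800k\}$. Let $\kappa:V\to[0,1]$ equal 1 for $|\theta|^2\le200k$, vanish outside $B$, and be linear in $|\theta|$ in between. Define
$$L_0(F):=(2\pi)^{-m/2}\int_V\kappa(\theta)\,E\big[F(x)e^{\mathrm i\theta^tx}\big]\,d\theta,$$
where $E$ is the average over the cube. By the symmetry $\theta\mapsto-\theta$, this functional is real.

**LEMMA 3.2** *For $F\in\mathcal I$ we have $|L_0(F)|\le e^{-9k}\|F\|$.*

PROOF. For $q\in U_{2k}$, the Cauchy–Schwarz inequality gives
$$\big|E[qe^{\mathrm i\theta^tx}]\big|^2\le\|q\|^2\sum_{|S|\le2k}\prod_{j\in S}\sin^2\theta_j\prod_{j\notin S}\cos^2\theta_j\le4^k\|q\|^2\prod_j\Big(1-\tfrac12\sin^2\theta_j\Big).$$
If $\theta\in B$, at most $800k$ of its coordinates exceed 1 in absolute value. By (5), $\sum_j\sin^2\theta_j\ge|\theta|^2/2$. So $|E[qe^{\mathrm i\theta^tx}]|\le2^k\|q\|e^{-|\theta|^2/8}$ on $B$.

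Write $F$ as in Lemma 3.1. Multiplication by $\ell_\alpha$ becomes differentiation in $\theta$, and we integrate by parts. Since $|\nabla\kappa|\le1$,
$$|L_0(F)|\le8^k\|F\|\,(2\pi)^{-m/2}\int_{|\theta|^2\ge200k}e^{-|\theta|^2/8}\,d\theta\le8^k\,8^{m/2}e^{-200k/16}\|F\| .$$
This is at most $e^{-9k}\|F\|$, because $m\le k$. ∎

**Scalar integrals.**

Given a set $R$ with $|R|\le k$ and a vector $y\in\{\pm1/\sqrt2\}^n$, define the entire functions
$$\psi_j(z):=\begin{cases}\cos z+2\mathrm iy_j(\sin z-z\cos z)&\text{if } j\notin R,\\ \cos z+4z\sin z-2z^2\cos z&\text{if } j\in R.\end{cases}$$
Put $H(\theta):=\prod_j\psi_j(\theta_j)$ and
$$w(R,y):=(2\pi)^{-m/2}\int_V\kappa(\theta)H(\theta)\,d\theta .$$
Since $\psi_j(-\bar z)=\overline{\psi_j(z)}$, this number is real.

We shall use three standard facts about a centred Gaussian vector $\theta\in V$ with covariance at most $2I$ [15, 20]. For smooth $G$ we have the Poincaré inequality $\mathrm{Var}\,G\le2E|\nabla G|^2$. For real $G$ we have the Maurey–Pisier inequality $Ee^{2(G-EG)}\le Ee^{\pi^2|\nabla G|^2}$. Finally, the distance from $\theta$ to a set of probability at least $1/2$ exceeds $s$ with probability at most $e^{-s^2/4}$.

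**LEMMA 3.3** *We have $w(R,y)\ge\frac14e^{-k}$ for all such $R$ and $y$.*

PROOF. Put $s_j:=1$ for $j\notin R$ and $s_j:=-3$ for $j\in R$. Then $g_j(z):=e^{s_jz^2/2}\psi_j(z)$ satisfies $\log g_j(z)=O(z^3)$ near 0. By (5), the form $\sum_js_j\theta_j^2$ lies between $|\theta|^2/2$ and $|\theta|^2$ on $V$. In this proof $E$ refers to the Gaussian measure on $V$ with density proportional to $\exp(-\frac12\sum_js_j\theta_j^2)$. Its covariance is at most $2I$, so $E\theta_j^2\le2P_{jj}$.

We fix a small absolute constant $\eta>0$, and take $\delta$ small in terms of $\eta$. The constants in $O(\cdot)$ are independent of both, while those in $O_\eta(\cdot)$ may depend on $\eta$.

*Step 1: factorization.* Let $\zeta$ be an even smooth function, equal to 1 on $[-\eta,\eta]$ and supported in $[-2\eta,2\eta]$, with $\zeta^{(r)}=O(\eta^{-r})$ for $r\le4$. For $v\in V$ with $\max_j|v_j|\le\eta$, and for real $a$, put
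$$f_j(a):=\zeta(a)\log g_j(a+\mathrm iv_j),\qquad g_j(a+\mathrm iv_j)=e^{f_j(a)}(1+r_j(a)).$$
Then $f_j(-a)=\overline{f_j(a)}$, and
$$f_j=O\big(\eta(a^2+v_j^2)\big),\quad f_j'=O(a^2+v_j^2),\quad f_j''=O(\eta),\quad f_j'''=O(1).$$
Moreover $f_j''(0)=O(|v_j|)$ and $f_j''''=O_\eta(1)$. With $F(\theta):=\sum_j(f_j(\theta_j)-\mathrm is_jv_j\theta_j)$ we have
$$H(\theta+\mathrm iv)=e^{\frac12\sum_js_jv_j^2}\;e^{-\frac12\sum_js_j\theta_j^2}\;e^{F(\theta)}\prod_j(1+r_j(\theta_j)). \tag{7}$$

The function $r_j$ vanishes on $[-\eta,\eta]$ and is at most $e^{O(1+a^2)}$ in modulus. Hence
$$\Big|\prod_j(1+r_j(\theta_j))-1\Big|\le e^{O_\eta(\Psi^2)}-1,\qquad\Psi(\theta)^2:=\sum_j(|\theta_j|-\eta/2)_+^2 .$$
A point of $B$ has $O_\eta(k)$ coordinates of absolute value above $\eta/2$. By (5), $\Psi$ is therefore $\sqrt\delta$-Lipschitz on $B$. By (6), $E\Psi^2=O_\eta(\sum_jP_{jj}^3)=O_\eta(\delta)$. Also, $|\theta|^2>200k$ has probability at most $1/100$.

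Thus $\{\theta\in B:\Psi\le\delta^{1/4}\}$ has probability at least $1/2$. Gaussian concentration now gives, uniformly in all the data,
$$E\Big[\mathbf 1_B\,\Big|\prod_j(1+r_j)-1\Big|^2\Big]\longrightarrow0\qquad\text{as }\delta\to0 . \tag{8}$$

*Step 2: choice of $v$.* All derivatives of $F$ are taken along $V$. We choose $v$ so that $E\nabla F=0$. This condition reads
$$P\,\mathrm{diag}(s)\,v=P\beta(v),\qquad\text{where }\beta_j(v):=-\mathrm i\,Ef_j'(\theta_j).$$
The vector $\beta(v)$ is real and depends continuously on $v$, and $\beta_j(v)=O(P_{jj}+v_j^2)$. The operator $P\,\mathrm{diag}(s)$ on $V$ has an inverse of norm at most 2.

On a ball $|v|\le C_1\sqrt{m\mu}$ in $V$ we have $\max_j|v_j|\le\sqrt\mu\,|v|\le C_1\sqrt\delta$, by (6). Hence $|\beta(v)|=O\big((1+C_1^2\sqrt\delta)\sqrt{m\mu}\big)$ on this ball. For a suitable absolute constant $C_1$, Brouwer's theorem gives a solution $v$ in the ball. Since $\mu\le\delta$, it satisfies $|v|^2\le k$.

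*Step 3: $F$ is nearly constant.* Taylor's formula gives $Ef_j''=O_\eta(|v_j|+P_{jj})$. Using Frobenius norms and the identity $\sum_lP_{jl}^2=P_{jj}$, we get
$$\|E\nabla^2F\|^2\le\sum_jP_{jj}|Ef_j''|^2=O_\eta(m\mu^2),\qquad\|\nabla^3F\|^2=O\Big(\sum_{j,l}|P_{jl}|^3\Big).$$
Put $F_0:=F-EF$. Three applications of the Poincaré inequality, together with (6), yield
$$E|F_0|^2\le2E|\nabla F|^2=O_\eta(\delta).$$
The function $|\nabla\,\mathrm{Re}\,F|$ is $O(\eta)$-Lipschitz. For small $\eta$, concentration and the Maurey–Pisier inequality give $Ee^{2\mathrm{Re}F_0}=O(1)$.

Now use the bound $|e^{F_0}-1|\le|F_0|(1+e^{\mathrm{Re}F_0})$, relation (8) and the Cauchy–Schwarz inequality. For small $\delta$,
$$\Big|E\Big[\kappa\,e^{F_0}\prod_j(1+r_j)\Big]-1\Big|\le\tfrac12 .$$
The number $EF$ is real, and $|EF|=O(\eta(m+|v|^2))\le k$. In (7) the first factor is at least 1, and the integral of the second is at least $(2\pi)^{m/2}$. Therefore the real number
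$$w':=(2\pi)^{-m/2}\int_V\kappa(\theta)H(\theta+\mathrm iv)\,d\theta$$
is at least $\frac12e^{-k}$.

*Step 4: moving the contour back.* Since $H$ is entire, for $0\le t\le1$,
$$\frac{d}{dt}\int_V\kappa\,H(\theta+\mathrm itv)\,d\theta=-\mathrm i\int_V(\partial_v\kappa)\,H(\theta+\mathrm itv)\,d\theta .$$
Apply (7) with $tv$ in place of $v$, and use $\Psi^2\le\delta|\theta|^2$ on $B$. This gives $|H(\theta+\mathrm itv)|\le e^{k-|\theta|^2/4}$ on $B$. The function $\partial_v\kappa$ is at most 1 in absolute value, and it vanishes for $|\theta|^2<200k$. Hence
$$|w(R,y)-w'|\le e^k\,2^me^{-25k}\le\tfrac14e^{-k}.\qquad ∎$$

**THEOREM 3.4** *There is an absolute constant $\delta>0$ such that every subspace $V$ of dimension $m\le k$ satisfying (5) and (6) is realizable at level $k$.*

PROOF. Let $h\in U_k$ be harmonic and let $\theta\in V$. Then $h(x)=h(x-\mathrm i\theta)$ as polynomials. Thus $E[h^2e^{\mathrm i\theta^tx}]$ is the quadratic form in the coefficients of $h$ with matrix $\bigotimes_jM(\theta_j)$. Here, averaging over $x=\pm1$,
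$$M(a):=E\left[e^{\mathrm iax}\begin{pmatrix}1\\x-\mathrm ia\end{pmatrix}\begin{pmatrix}1&x-\mathrm ia\end{pmatrix}\right]=\begin{pmatrix}\cos a&\mathrm i(\sin a-a\cos a)\\ \mathrm i(\sin a-a\cos a)&\cos a+2a\sin a-a^2\cos a\end{pmatrix}.$$
Averaging instead over $y=\pm1/\sqrt2$, we can write
$$M(a)=E_y\left[\big(\cos a+2\mathrm iy(\sin a-a\cos a)\big)\begin{pmatrix}1&y\\y&y^2\end{pmatrix}\right]+\frac{\cos a+4a\sin a-2a^2\cos a}{2}\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Expand the tensor product, letting $R$ be the set of coordinates where the second summand is taken. With $\partial_R:=\prod_{j\in R}\partial_j$, this gives
$$L_0(h^2)=\sum_{|R|\le k}2^{-|R|}\,E_y\big[(\partial_Rh(y))^2\,w(R,y)\big].$$
The same expansion at $\theta=0$ gives $\sum_R2^{-|R|}E_y(\partial_Rh(y))^2=\|h\|^2$. By Lemma 3.3, $L_0(h^2)\ge\frac14e^{-k}\|h\|^2$.

Let $\Pi$ be the orthogonal projector of $U_{2k}$ onto $\mathcal I$, and set $L:=L_0-L_0\circ\Pi$. Then $L$ vanishes on $\mathcal I$. Bonami's inequality [19] states that $\|h^2\|\le3^k\|h\|^2$ for $h\in U_k$. By Lemma 3.2,
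$$L(h^2)\ge\big(\tfrac14e^{-k}-3^ke^{-9k}\big)\|h\|^2>0$$
for every nonzero harmonic $h\in U_k$. In particular $L(1)>0$. By Lemma 2.1, $L/L(1)$ is the required pseudo-expectation. ∎

**Random subspaces.**

**COROLLARY 3.5** *There is an absolute constant $c>0$ with the following property. Let $A$ be an $m\times n$ matrix with independent standard Gaussian entries, where $1\le m\le cn^{2/3}$. With probability tending to 1 as $n\to\infty$, the row space of $A$ is realizable at level $\lfloor cn\rfloor$.*

PROOF. The extreme singular values of an $N\times m$ Gaussian matrix satisfy $s_{\max}\le\sqrt N+\sqrt m+t$ and, for $N\ge m$, $s_{\min}\ge\sqrt N-\sqrt m-t$, each with probability at least $1-e^{-t^2/2}$ [2]. Let $A_S$ consist of the columns of $A$ indexed by $S$. Then $\|P_{SS}\|\le s_{\max}(A_S)^2/s_{\min}(A)^2$. A union bound shows that, with probability tending to 1,
$$\|P_{SS}\|=O\Big(\frac{m+|S|\log(en/|S|)}{n}\Big)\qquad\text{for all nonempty } S .$$
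This gives (5) for $k=\lfloor cn\rfloor$ and small $c$. It also gives $\mu=O((m+\log n)/n)$.

By orthogonal invariance, the vector $(P_{jl})_{l\ne j}$ has a uniformly distributed direction in $\mathbb R^{n-1}$. Its length is at most $\sqrt\mu$. By Gaussian concentration of the $\ell_3$-norm, a uniform unit vector $u\in\mathbb R^{n-1}$ satisfies $\sum_l|u_l|^3=O(n^{-1/2})$ with probability $1-o(1/n)$. Hence
$$m\mu^2+\sum_{j,l}|P_{jl}|^3=O\big(m\mu^2+n^{1/2}\mu^{3/2}\big)=O(c^{3/2})+o(1).$$
So (6) holds for small $c$, and Theorem 3.4 applies. ∎

Almost surely the system $Ax=0$ has no solution in $\{\pm1\}^n$. It is then refuted in degree $n+1$, because $1=\sum_\alpha\ell_\alpha\cdot\ell_\alpha/\sum_\beta\ell_\beta^2$ on the cube. The degree of refutation is therefore $\Theta(n)$ in the range of Corollary 3.5.

## 4 Integer programs and the max-cut problem

Consider a system $Az\le b$ in variables $z\in\{0,1\}^n$, and let $A_j$ be the $j$-th row of $A$. The $k$-th Lasserre relaxation of the system consists of the points $\tilde E[z]$, where $\tilde E$ has level $k$ and
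$$\tilde E[(b_j-A_jz)f^2]\ge0\qquad\text{for all } j\text{ and all } f\in U_{k-1}.$$
Let $C$ be the constant of Theorem 2.6, which we take to be an integer.

**COROLLARY 4.1** *Let $p\in(0,1)^n$ have slack vector $s:=b-Ap\ge0$. If*
$$\sum_lp_l(1-p_l)\,a_la_l^t+\frac{\mathrm{diag}(s)^2}{4Ck}\ \succeq\ Ck\,a_ia_i^t\qquad\text{for all } i,$$
*then $p$ belongs to the $k$-th Lasserre relaxation of $Az\le b$.*

PROOF. Put $N:=4Ck$. For each row $j$, introduce new 0/1 variables $u_{j1},\dots,u_{jN}$ and the equation
$$A_jz+\frac{2s_j}{N}\sum_{l=1}^Nu_{jl}=b_j .$$
The point with $z=p$ and all $u_{jl}=1/2$ satisfies these equations. Its covariance matrix in (2) is the left-hand side of the hypothesis. For a new column $a=(2s_j/N)e_j$ we have $Ck\,aa^t=(s_j^2/N)e_je_j^t$. So (2) holds for all columns, and Theorem 2.6 applies. For $f\in U_{k-1}$,
$$\tilde E[(b_j-A_jz)f^2]=\frac{2s_j}{N}\sum_l\tilde E[(u_{jl}f)^2]\ge0 .\qquad ∎$$

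The hypothesis is a family of explicit matrix inequalities. It is stated in the same way whether the constraints are few or many, tight or slack.

We turn to the max-cut problem. Let $W=(w_{ij})$ be a symmetric matrix of edge weights with zero diagonal. The bound of level $k$ is the maximum of $\tilde E\big[\frac14\sum_{i,j}w_{ij}(1-x_ix_j)\big]$ over the pseudo-expectations of level $k$. For $k=1$ it is the bound obtained from the elliptope.

**COROLLARY 4.2** *Suppose that $W+\mathrm{diag}(u)\succeq0$ for some vector $u$, and let $V$ be the range of this matrix. If $\mu(V)\le1/(4Ck)$, or if $V$ satisfies the hypotheses of Theorem 3.4, then the bounds of levels $1$ and $k$ coincide.*

PROOF. On the cube, the weight of the cut defined by $x$ is
$$\tfrac14\Big(\sum_{i,j}w_{ij}+\sum_iu_i-x^t(W+\mathrm{diag}(u))x\Big).$$
The last term is a sum of squares of linear forms $b^tx$ with $b\in V$. So both bounds are at most $\frac14(\sum_{i,j}w_{ij}+\sum_iu_i)$. A pseudo-expectation of level $k$ satisfying (1) attains this value. ∎

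**EXAMPLE 4.3** Let $G$ be a $D$-regular graph whose least adjacency eigenvalue is at least $-D/2$, and let $N$ be its vertex–edge incidence matrix. The adjacency matrix $W$ of the line graph of $G$ satisfies $W+2I=N^tN$. Since $NN^t\succeq\frac D2I$, the range of $N^tN$ has coherence at most $4/D$. By Corollary 4.2, no level up to $D/(16C)$ improves on the elliptope for the line graph, however large $G$ is.

If $D$ is odd, level $D$ does improve on it. Indeed, each $(Nx)_v^2-1$ is then a nonnegative function of $D$ variables, and so is the square of an element of $U_D$. For odd $D$, the first level that improves on the elliptope is thus $\Theta(D)$. ∎
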